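# Sparse Dynamic Programming Layers Are Exponentially More Expressive than CRFs

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing a dynamic program with entropy gives a conditional random field (CRF), while the squared $\ell_2$ norm gives a sparse, non-associative recursion. We ask whether the sparse layer can be reproduced by a CRF on a larger graph, and show that this takes exponentially many edges. For the sparse Viterbi layer with $T$ steps and $T^C$ states, where $C$ is a large constant, the smallest CRF that approximates it within a constant has size between $2^{cT/\log T}$ and $2^{O(T\log T)}$. The CRF may use any graph, any affine potentials and any temperature. Conversely, every CRF is approximated by a sparse layer of polynomial size. The separation holds for every Tsallis regularizer of index $\alpha\in(0,2]$ other than Shannon's. We derive it from nearly linear depth lower bounds for monotone networks, and prove a companion bound for convex circuits. All results are unconditional.

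## 1 Introduction

Mensch and Blondel (2018) make a dynamic program (DP) differentiable by regularizing each of its max operations. They prove that entropy is the only separable regularizer whose smoothed max is associative, and count this as an argument in its favor. Vivier-Ardisson et al. (2026) single out entropy in a similar way, through permutation equivariance.

Both results compare regularizers on a fixed graph. A modeler, however, is free to change the graph, for instance by adding hidden states. With enough paths, a CRF approximates any continuous convex function on a compact set (Calafiore et al., 2020). *Is a sparse DP layer, then, just a moderately larger CRF?* We show that it is not, and that giving up associativity increases expressive power. Our contributions are as follows.

1) We show that non-Shannon Tsallis layers, including the $\ell_2^2$ layer, simulate all CRFs with polynomial overhead (§3.1).

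2) We prove that the reverse simulation needs exponential size. For $\ell_2^2$, we determine the exponent up to logarithmic factors (§3.2).

3) We show that the smoothed Viterbi recursion has no analogue of the parallel scan among monotone networks or convex circuits, even approximately (§3.3).

The main technical step is a lifting lemma in which a sum of exponentially many real terms costs only one round of queries (§4).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\triangle^D$ for the probability simplex in $\mathbb R^D$, $H(q)=-\sum_i q_i\ln q_i$ and $t_+=\max(t,0)$. The vectors $e_i$ form the standard basis, and $\log$ has base 2. We fix $\alpha\in(0,2]\setminus\{1\}$. Constants may depend on $\alpha$ only.

## 2 Smoothed max operators and layers

For a regularizer $\Omega$, let $\max_\Omega(x)=\max_{q\in\triangle^D}\langle q,x\rangle-\Omega(q)$. The Tsallis regularizer of strength $\gamma>0$ is
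$$\Omega_\gamma(q)=\frac{\gamma}{\alpha(\alpha-1)}\sum_i q_i^\alpha ,$$
and we abbreviate its smoothed max by $\max_\gamma$. The case $\alpha=2$ is $\frac\gamma2\|q\|_2^2$. The gradient is sparse whenever $\alpha>1$ (Peters et al., 2019).

**Lemma 1 (Properties of Tsallis operators).** *Let $x\in\mathbb R^D$ have mean $\bar x$, and let $C_\alpha=1/(\alpha|\alpha-1|)$.*

1. *$\max_\gamma$ is nondecreasing and commutes with adding a constant. Entries that tend to $-\infty$ drop out.*
2. *Duplication: applying $\max_\gamma$ to $r$ copies of every entry gives $\max_{\gamma r^{1-\alpha}}(x)$.*
3. *Weak smoothing maximizes: $|\max_\gamma(x)-\max(x)|\le C_\alpha\gamma D$.*
4. *Strong smoothing averages: $\operatorname{avg}_\gamma(x):=\max_\gamma(x)+\Omega_\gamma(\mathbf 1/D)$ satisfies $0\le \operatorname{avg}_\gamma(x)-\bar x\le\|x-\bar x\mathbf 1\|_2^2/(2\gamma)$.*

The proof is in §A.1. Property 2 marks the difference with entropy, for which duplication only adds a constant. A Tsallis program of strength $\gamma$ can therefore use two strengths $\gamma_+$ and $\gamma_-$ in one graph, with
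$$\gamma_+\ge\gamma,\qquad \gamma_+/\gamma_-=r^{|1-\alpha|}. \tag{1}$$

**Definition 1 (Layers).** Take a directed acyclic multigraph with one start node, one end node and edge weights affine in an input vector. The start has value $0$. Every other node applies $\max_\Omega$ to the sums of parent value and edge weight over its incoming edges. The value of the end node is a *layer*. Its *size* is the number of edges, and its *length* is that of the longest path.

A *CRF layer* uses $\Omega=-\tau H$ with $\tau\ge0$, and computes $\tau\ln\sum_{\text{paths}}\exp(\text{score}/\tau)$. The case $\tau=0$ is an ordinary, or *hard*, DP.

Our target is the smoothed Viterbi layer of Mensch and Blondel. For $\theta\in\mathbb R^{T\times S\times S}$,
$$v_0=\mathbf 0,\qquad v_{t,i}=\max\nolimits_\gamma(\theta_{t,i,\cdot}+v_{t-1}),\qquad \operatorname{Vit}(\theta)=\max\nolimits_\gamma(v_T).$$

## 3 Expressive power of DP layers

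### 3.1 Simulating a CRF

**Proposition 1 (Tsallis layers contain CRFs).** *Let $G$ be a CRF layer of size $N$ and temperature $\tau$, and let $\delta>0$. For a suitable $\gamma$, some Tsallis layer of size polynomial in $N$ and $1+\tau/\delta$ is within $\delta$ of $G$ everywhere.*

The proof is in §A.2. Choosing $\gamma$ amounts to rescaling the weights and the output.

### 3.2 Simulating the smoothed Viterbi layer

We say that $G$ is *$\varepsilon$-accurate* if $|G(\theta)-\operatorname{Vit}(\theta)|\le\varepsilon\gamma T$ for all $\theta$. For $\alpha=2$, the hard Viterbi algorithm is already $1$-accurate. In the lower bounds, $c>0$ is a sufficiently small constant, $S\ge1/c$, and
$$h=\min\{T,\ 1/\varepsilon,\ S^c\}.$$

**Proposition 2 (Lower bound for CRFs).** *Every $\varepsilon$-accurate CRF layer has size at least $2^{S^c}$ or length at least $2^{ch/\log S-3}$. In either case, its size is at least $2^{ch/\log S-3}$.*

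Each of the two alternatives has a corresponding construction.

**Proposition 3 (Upper bounds).** *Let $\alpha=2$, $S\ge2$ and $0<\varepsilon\le1$. There are $\varepsilon$-accurate hard layers*

1. *of size $T(2S/\varepsilon)^{O(k)}$, where $k=\min\{T,\lceil 2\varepsilon^{-1}\ln S\rceil\}$;*
2. *of size $T(2S/\varepsilon)^{O(S^2)}$ and length $T+2$.*

Proofs are in §A.6 and §A.7. Take $S=T^C$ for a large constant $C$, and $\varepsilon=1/T$. The least size $N$ of a CRF within $\gamma$ of the sparse Viterbi layer then satisfies, for large $T$,
$$c\,T/\log T\ \le\ \log N\ \le\ O(T\log T).$$
Allowing an error $\gamma T^{1-a}$ with $0<a\le1$ changes $\log N$ to $T^a$, up to logarithmic factors.

Exponential lower bounds for hard DP go back to Jerrum and Snir (1982). Hertrich and Stargalla (2026) extend such bounds to exact computation with scalar multiplication gates. Those results concern optimization problems that have no small circuit. Here the target is itself a small DP, and only approximation is required.

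### 3.3 Absence of a parallel scan

Associativity lets one evaluate a CRF by repeated matrix squaring, or by a parallel scan (Särkkä and García-Fernández, 2021). We consider two models that contain these algorithms.

A *monotone network* is an acyclic network of neurons $\varphi(b+\sum_j w_jf_j)$, where $w_j\ge0$ and each $f_j$ is an input or a neuron. Each neuron has its own arbitrary nondecreasing activation $\varphi$. The depth is the largest number of neurons on a path.

**Proposition 4 (Monotone networks).** *Every $\varepsilon$-accurate monotone network has depth at least $\lfloor ch/\log S\rfloor$ or at least $2^{S^c}$ neurons.*

A *convex circuit* has arbitrary affine functions at its leaves, with coefficients of either sign. Its gates are arbitrary convex nondecreasing functions $\mathbb R^2\to\mathbb R$.

**Proposition 5 (Convex circuits, bounded potentials).** *Let $\alpha=2$. A convex circuit of any size that is within $\varepsilon\gamma T$ of $\operatorname{Vit}$ on the box $\|\theta\|_\infty\le\gamma S$ has depth at least $ch-c^{-1}\log S$.*

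Proofs are in §A.6 and §A.8. Squaring turns a CRF of size $N$ into a convex circuit of depth $O(\log^2N)$. For $S=T^C$ and large $T$, error $\gamma$ on this box alone therefore requires size $2^{c\sqrt T}$. The same size is needed to match the gradient layer $\nabla\operatorname{Vit}$ within $1/S$ in $\ell_1$ norm on the box, as one sees by integrating from $0$.

**Earlier depth bounds.** Håstad and Goldmann (1991), following Yao (1989), separate consecutive depths of monotone threshold circuits. At depth $k$ with $d$ inputs, their size bound has the form $\exp(d^{c/k})$, which says nothing at the logarithmic depth of a scan. Bakaev et al. (2025) bound the depth of exact representations by monotone and input convex ReLU networks. They also show that monotone ReLU networks cannot approximate the maximum, a function that is trivial for a CRF. Propositions 4 and 5 allow general gates and additive error, and reach depth nearly linear in $T$.

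## 4 A hard computational graph

We follow the approach of Karchmer and Wigderson (1990) and Raz and McKenzie (1999). A shallow circuit would locate a violated constraint quickly, and an adversary shows this to be impossible.

### 4.1 Construction

Let $K$ be a large power of two and $n\in[K]$. Set
$$w=K^2,\qquad W=2K^3,\qquad \ell=\log W,\qquad L=n\ell,\qquad m=K^{19}.$$

**Base graph.** Level $0$ consists of $W$ sources. Each level $t\in[n]$ consists of $W$ *blocks*. A block is a complete binary tree of height $\ell$. Its leaves are identified with the top nodes of the blocks of level $t-1$, or with the sources if $t=1$, and are not counted as part of the block. The *root* is the top of one block of level $n$, and has height $L$.

The node set $U$ satisfies $|U|\le nW^2\le4K^7$. Each non-source $u$ has two predecessors $u'$ and $u''$.

**Labels.** Let $\Sigma$ be the set of multiples of $W^{-2}$ in $[0,1]$, so that $|\Sigma|\le5K^6$. A triple $(z,z',z'')\in\Sigma^3$ is *admissible at $u$* if

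- $z\le(z'+z'')/2$;
- $z=0$ when $u$ has height 1;
- $z\ge1/2$ when $u$ is the root.

No labeling of $U$ is admissible everywhere.

**The layer.** Choose the least integer $r$ with $r^{|1-\alpha|}\ge256C_\alpha(K\ell+1)m^2$. Take $\gamma_\pm$ from (1) and put $\kappa=\gamma_+/4$. The input $x\in\mathbb R^d$ has one coordinate $x_{uijk}$ for each non-source $u$ and $i,j,k\in[m]$. Set $V_u(i)=0$ at the sources, and
$$
\begin{aligned}
\bar V_u(j,k)&=\operatorname{avg}_{\gamma_+}\big(V_{u'}(j),V_{u''}(k)\big),\\
V_u(i)&=\max\nolimits_{\gamma_-}\big(\kappa x_{uijk}+\bar V_u(j,k)\big)_{j,k},\\
F(x)&=\max\nolimits_{\gamma_-}\big(V_{\rm root}(i)\big)_i .
\end{aligned}
$$
We put $S_K=4K^7rm^3$. This is polynomial in $K$ and at least $d$.

**Test inputs.** A *pointer vector* is an element $p\in[m]^U$, and a *table* is a map $\beta:U\times[m]\to\Sigma$. They define binary inputs by
$$x^p_{uijk}=1\iff(i,j,k)=(p_u,p_{u'},p_{u''}),$$
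$$y^\beta_{uijk}=1\iff\big(\beta(u,i),\beta(u',j),\beta(u'',k)\big)\text{ is admissible at }u.$$

**Lemma 2 (Properties of $F$).**

1. *Let $S\ge S_K$ and $M=\lfloor T/(2L+2)\rfloor\ge1$. There are affine maps $\theta_B$ with nonnegative slopes such that $\operatorname{Vit}(\theta_B(x))\to MF(x)+\mathrm{const}$ as $B\to\infty$.*
2. *For all $p$, $\beta$, $i\in[d]$ and $\lambda\ge0$,*
$$F(\lambda x^p)\ge\lambda\kappa L-\tfrac\kappa{64},\qquad F(y^\beta)\le\kappa L-\tfrac\kappa4+\tfrac\kappa{64},\qquad |F(-\lambda e_i)|\le\tfrac\kappa{64}.$$
3. *Let $\alpha=2$ and $B=\gamma S$. If $x\in[0,1]^d$ or $x=-de_i$, then the limit in 1 is attained and $\|\theta_B(x)\|_\infty\le\gamma S$.*

The proof is in §A.3.

### 4.2 Hiding the violated constraint

A partial labeling of $U$ is *$0$-safe* if it is admissible at every $u$ for which $u,u',u''$ are all labeled. It is *$(k+1)$-safe* if, for every set of at most $w$ further nodes, it has a $k$-safe extension to those nodes.

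**Lemma 3 (Adversary).** *The empty labeling is $(n-1)$-safe.*

The proof is in §A.4. We now transfer this adversary to pointers and tables.

A *position* $\rho$ fixes a pointer $p_u$ and a label $z_u$ for each $u$ in a set $I\subseteq U$. Let $X_\rho$ be the set of pointer vectors that agree with it. Let $Y_\rho$ be the set of tables with $\beta(u,p_u)=z_u$ for $u\in I$. A nonempty $X\subseteq X_\rho$ is *$R$-spread* if, for every $J\subseteq U\setminus I$, no value of $p_J$ occurs in more than a fraction $R^{-|J|}$ of $X$.

**Definition 2 (Stages).** A rectangle $X\times Y$ is at *stage $i$* if there is a position $\rho$, with $|I|\le iw$ and $(n-1-i)$-safe labels, such that

- $X\subseteq X_\rho$ is $K^{18}$-spread and has density at least $2^{-2Ki}$ in $X_\rho$;
- $Y\subseteq Y_\rho$ has density at least $K^{-30K^2i}$ in $Y_\rho$.

By Lemma 3, the full rectangle is at stage $0$. Say that $f$ *separates* $X\times Y$ if $f(x^p)>f(y^\beta)$ throughout it. Then
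$$\text{no input coordinate separates a rectangle at any stage } i\le n-1. \tag{2}$$
Indeed, if $x_{uijk}$ did, the pointers at $u,u',u''$ would be constant on $X$. Since $X$ is spread, these nodes would lie in $I$. Their labels would be admissible, which gives $y^\beta_{uijk}=1$, a contradiction.

**Lemma 4 (A sum costs one stage).** *Let $X\times Y$ retain at least a fraction $1/K$ of each side of a rectangle at stage $i\le n-2$. Let $A_j:X\to\mathbb R$ and $B_j:Y\to\mathbb R$, for $j\in[N]$ with $N\le2^K$, satisfy*
$$\sum_jA_j(p)>\sum_jB_j(\beta)\qquad\text{on }X\times Y.$$
*Then, for some $j$, we have $A_j(p)>B_j(\beta)$ on a rectangle at stage $i+1$ contained in $X\times Y$.*

The proof is in §A.5. It borrows density restoration from Göös et al. (2017) and the use of spread families from Lovett et al. (2022). Lifting that preserves rounds is due to de Rezende et al. (2016). The new part, to our knowledge, is the treatment of a whole sum in one round. Splitting the sum into binary additions would take $\log N$ rounds and lose a square root in the exponent of Proposition 2.

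## 5 Conclusion

Associativity makes a CRF shallow, and this limits what a small CRF can compute. Every other Tsallis regularizer with $\alpha\le2$ can both average and maximize in one graph, which makes its layers exponentially more succinct.

Our bounds are worst-case and asymptotic, and the constant $c$ is very small. We do not know whether the separation extends to all non-entropic regularizers, or to the planar graph of dynamic time warping. For bounded potentials and CRFs with signed slopes, the exponent remains between $\sqrt T$ and $T\log T$.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1 (Tsallis operators)

The first two claims of property 1 follow from $q\ge0$ and $\sum_iq_i=1$. An entry tending to $-\infty$ receives vanishing weight because $\Omega_\gamma$ is bounded. It drops out because $\Omega_\gamma$ is continuous and zero coordinates contribute nothing.

For property 2, convexity makes it optimal to split the mass $q_i$ evenly among the copies, and $r(q_i/r)^\alpha=r^{1-\alpha}q_i^\alpha$. Property 3 follows from $|\Omega_\gamma|\le C_\alpha\gamma D$.

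For property 4, the lower bound is the choice $q=\mathbf 1/D$. Each summand of $\Omega_\gamma$ has second derivative $\gamma q_i^{\alpha-2}\ge\gamma$. Hence $\Omega_\gamma(q)\ge\Omega_\gamma(\mathbf 1/D)+\frac\gamma2\|q-\mathbf 1/D\|_2^2$ on the simplex. Maximizing the resulting quadratic gives the upper bound. ∎

### A.2 Proof of Proposition 1 (simulating a CRF)

By property 1 of Lemma 1, every node is 1-Lipschitz in the sup norm, so local errors at most add up. If $\tau=0$, keep the graph and take $\gamma$ small.

If $\tau>0$, associativity reduces all in-degrees to at most 2, with $O(N)$ edges. A node with one parent is simulated exactly after a constant shift. Fix an integer $k\ge2$, and compute each $\tau\ln(e^{s/\tau}+e^{s'/\tau})$ in three steps.

1. Replace $(s,s')$ by $(\max(s,s'-\tau k),\max(s',s-\tau k))$. This changes the target by at most $\tau e^{-k}$ and ensures $|s-s'|\le\tau k$.
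2. For $0\le i\le k$, form the mean $u_i$ of $i$ copies of $s$ and $k-i$ copies of $s'$.
3. Output $\max_i\{u_i+\tau H(i/k,1-i/k)\}$.

Using weights $q$ in step 3 instead of the softmax weights $q^\star$ loses $\tau\,\mathrm{KL}(q\|q^\star)$. Round the smaller entry of $q^\star$ down to a multiple of $1/k$. Then $\mathrm{KL}\le\chi^2\le2/k$.

Implement the means with $\gamma_+=\tau k^4$ and the maxima with $\gamma_-\le\tau k^{-2}$. By (1), this takes $r=k^{O(1)}$ parallel edges. By Lemma 1, each step has error $O(\tau/k)$. It suffices to take $k=O(1+N\tau/\delta)$. ∎

### A.3 Proof of Lemma 2 (properties of $F$)

**Embedding.** Give each $V_u(i)$ and each $\bar V_u(j,k)$ a set of $r$ identical states. A state reads either one copy or all $r$ copies of each argument, according to the strength it needs.

One time step leads from a single state to the sources. Each height takes two steps, and a last step produces $F$ in a single state. This uses $2L+2$ steps and at most $S_K$ states per step. Every potential is a constant or is $\kappa x_{uijk}$.

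Put $M$ copies in series and pad with a chain. The values of the copies add, by property 1 of Lemma 1. Finally, give every absent edge the potential $-B$. These edges drop out as $B\to\infty$.

**Values.** Each $\max_{\gamma_-}$ is within $\zeta=C_\alpha\gamma_-m^2$ of the maximum, and $(L+1)\zeta\le\kappa/64$. The operator $\operatorname{avg}_{\gamma_+}$ lies between the mean and the maximum of its arguments.

Following the pointers $p$ gives the first inequality. At $-\lambda e_i$, every maximum has an option with reward $0$ and none with positive reward. This gives the third.

For the second, we show by induction on the height $t\ge1$ of $u$ that, at the input $y^\beta$,
$$V_u(i)\le t(\kappa+\zeta)-\kappa\beta(u,i)^2 .$$
Fix $j,k$ and let $z,z',z''$ be the three labels. Since $\gamma_+=4\kappa$ and $z'+z''\le2$,
$$\operatorname{avg}_{\gamma_+}(-\kappa z'^2,-\kappa z''^2)\le-\kappa\frac{z'^2+z''^2}2+\kappa\frac{(z'^2-z''^2)^2}{16}\le-\kappa\Big(\frac{z'+z''}2\Big)^2 .$$
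If the triple is admissible, option $(j,k)$ is therefore worth at most $(t-1)(\kappa+\zeta)+\kappa-\kappa z^2$. This also holds for $t=1$, where $z=0$. If the triple is not admissible, the option is worth at most $(t-1)(\kappa+\zeta)$, which is no larger. The induction follows.

At the root, an admissible option has $z\ge1/2$. Every option thus falls at least $\kappa/4$ short of $(L-1)(\kappa+\zeta)+\kappa$, which proves the second inequality.

**Bounded potentials.** For $\alpha=2$, an entry more than $\gamma$ below the largest one has weight zero. At the stated inputs, the used states at any one time have values within $O(\gamma L)$ of each other. Each has a present incoming edge of nonnegative potential.

Since $S\gg L$, induction on time shows that unused states stay far below used ones, and that absent edges into used states have weight zero. Finally, $\kappa d\le\gamma S$ and the constant potentials of present edges are $O(\gamma)$. ∎

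### A.4 Proof of Lemma 3 (adversary)

We answer $n-1$ rounds of at most $w$ queries. Sources get the label $0$. When a block is first queried, we label all of it and reveal what was asked.

In round $i$, the new blocks at levels $t\le n-i$ are labeled $0$ throughout. Let $Z_t$ index the blocks of level $t$ that are labeled in this way. This set is final from round $n-t$ on. Define
$$a_n=\tfrac12,\qquad a_{t-1}=a_t+|Z_{t-1}|/W .$$
At most $Kw=W/2$ blocks are ever queried, so every $a_t$ is at most $1$.

Now take a new block at a level $t>n-i$. Here $t\ge2$ and $Z_{t-1}$ is final. Treat its $l$-th leaf as having label $0$ if $l\in Z_{t-1}$, and $a_{t-1}$ otherwise. Give the top the label $a_t$, and every other node the mean of the leaves below it. These labels lie in $\Sigma$. The labels assumed for the leaves are exactly those that the leaves have received or will receive.

The only inequality to check is at the top:
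$$(1-|Z_{t-1}|/W)\,a_{t-1}\ge a_{t-1}-|Z_{t-1}|/W=a_t .$$
Level 1 always receives zeros and the root receives $1/2$. No violation is ever revealed. ∎

### A.5 Proof of Lemma 4 (a sum costs one stage)

Let $\rho$ be the position, and let $\xi$ and $\eta$ be the densities of $X$ and $Y$ in $X_\rho$ and $Y_\rho$. The set $X$ is $K^{17}$-spread.

For each $J\subseteq U\setminus I$ with $|J|\le w$, fix an $(n-2-i)$-safe extension $z^J$ of the labels to $J$. A *pattern* $\pi=(J,a)$, with $a\in[m]^J$, extends $\rho$ to a position $\rho\pi$ with these pointers and labels. There are $P\le(1+|U|m)^w\le K^{27K^2}$ patterns. For large $K$,
$$\frac{\xi}{2N}\ge2^{-2K(i+1)}\ge K^{-w},\qquad \frac\eta{2NP}\ge K^{-30K^2(i+1)}. \tag{3}$$
Suppose that the conclusion of the lemma fails.

**Step 1: certificates.** A *$\pi$-core* is a subset of $X\cap X_{\rho\pi}$ that is $K^{18}$-spread and has density at least $\xi/(2N)$ in $X_{\rho\pi}$.

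Every $E\subseteq X$ with $|E|\ge|X|/(2N)$ contains a core. To see this, take a maximal $J\subseteq U\setminus I$ such that some value $p_J=a$ occurs in at least a fraction $K^{-18|J|}$ of $E$. The corresponding part of $E$ is spread, by maximality. Its density in its subcube is at least $K^{|J|}\xi/(2N)$, so (3) forces $|J|\le w$.

Define
$$t_j(\pi)=\max_{\pi\text{-cores }C}\ \min_{p\in C}A_j(p),$$
with value $-\infty$ if there is no core. Call $p$ *$j$-certified* if it agrees with some pattern $\pi$ for which $t_j(\pi)\ge A_j(p)$.

The minimizer of $A_j$ on a core is $j$-certified. The vectors that are not $j$-certified thus contain no core, and number fewer than $|X|/(2N)$. So the set $X^*$ of vectors certified for every $j$ has $|X^*|\ge|X|/2$.

For each $j$ and $\pi$, the tables in $Y\cap Y_{\rho\pi}$ with $B_j<t_j(\pi)$ have density less than $\eta/(2NP)$ in $Y_{\rho\pi}$. Otherwise they would form the desired rectangle with a maximizing core, by (3). Remove all these tables. There remains a set $Y^*$, of density at least $\eta/2$ in $Y_\rho$, on which
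$$B_j(\beta)\ge\Phi_j(\beta):=\max\{t_j(\pi):\beta\in Y_{\rho\pi}\}\qquad\text{for all }j. \tag{4}$$

**Step 2: removing the labels.** Call the elements of $(U\setminus I)\times[m]$ *cells*, and view patterns and pointer vectors as sets of cells. For a set $Q$ of cells, let $\Phi_j(Q)=\max\{t_j(\pi):\pi\subseteq Q\}$. If $Q$ contains some $p\in X^*$, then $\Phi_j(Q)\ge A_j(p)$ for all $j$.

Let $\beta$ be uniform in $Y_\rho$, and let $Q$ contain each cell independently with probability $1/|\Sigma|$. We claim that
$$\mathbb E\,\psi\Big(\sum_jg_j(\Phi_j(\beta))\Big)\ \ge\ \mathbb E\,\psi\Big(\sum_jg_j(\Phi_j(Q))\Big) \tag{5}$$
for all nonnegative nondecreasing $g_j$ and all concave nondecreasing $\psi$.

To prove this, give each cell a set of labels. Count a pattern as present if each of its cells holds the label that the pattern prescribes. In the model $\beta$, each cell holds a uniform singleton. In the model $Q$, it holds $\Sigma$ with probability $1/|\Sigma|$ and is empty otherwise.

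Pass from one model to the other one cell at a time. Condition on all other cells, and let $f(Z)$ be the inner sum when this cell holds $Z$. A pattern prescribes at most one label for the cell. The value of each summand at $\Sigma$ is thus the largest of its values at singletons. Therefore
$$f(\Sigma)-f(\emptyset)\le\sum_{z\in\Sigma}\big(f(\{z\})-f(\emptyset)\big),$$
and all these increments are nonnegative. The map $s\mapsto\psi(f(\emptyset)+s)-\psi(f(\emptyset))$ is nondecreasing and subadditive for $s\ge0$, so $\psi\circ f$ satisfies the same inequality. Dividing by $|\Sigma|$ compares the two conditional expectations and proves (5).

**Step 3: random sets contain pointer vectors.** Let $Q'$ contain each cell independently with probability $\varrho=1/(2|\Sigma|)$. Let $E\subseteq X$ satisfy $|E|\ge|X|/8$, so that $E$ is $R$-spread with $R=K^{17}/8$. Put $k=|U\setminus I|$ and $\mu=|E|\varrho^k$.

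Janson's inequality (Janson et al., 2000, Theorem 2.14) says that $Q'$ contains no member of $E$ with probability at most $\exp(-\mu^2/(2\bar\Delta))$, where
$$\bar\Delta=\sum_{\substack{p,p'\in E\\p\cap p'\ne\emptyset}}\varrho^{2k-|p\cap p'|}\le\mu^2\sum_{s\ge1}\binom ks(\varrho R)^{-s}\le\frac{2k\mu^2}{\varrho R}.$$
This probability is thus at most $\delta:=\exp(-K^4/1280)$. We may assume that $Q$ contains two independent copies $Q_1,Q_2$ of $Q'$.

**Step 4: an upper bound on the sum.** Choose $c_j$ so that $A_j\ge c_j$ on at least a quarter of $X^*$, and $A_j>c_j$ on at most a quarter. By Step 3, $\Pr[\Phi_j(Q)<c_j]\le\delta$. Applying (5) with a single indicator function gives $\Pr[\Phi_j(\beta)<c_j]\le\delta$. Set
$$s=\min_{p\in X^*}\sum_j(A_j(p)-c_j)_+,\qquad \Phi=\sum_j(\Phi_j-c_j)_+ .$$
The hypothesis gives $\sum_j(B_j-c_j)<s$ on $Y$. By (4), we get $\Phi(\beta)<s$ whenever $\beta\in Y^*$ and $\Phi_j(\beta)\ge c_j$ for all $j$. Hence
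$$\Pr[\Phi(\beta)<s]\ge\eta/2-N\delta>6\delta. \tag{6}$$
The last inequality holds for large $K$, because $\eta\ge K^{-30K^3}$ and $N\le2^K$. In particular, $s>0$.

**Step 5: a lower bound on the sum.** Except with probability $\delta$, the set $Q_1$ contains some $p\in X^*$. Give index $j$ the weight $(A_j(p)-c_j)_+$. The total weight is at least $s$.

For a uniform $p'\in X^*$, the indices with $A_j(p')>c_j$ carry at most a quarter of this weight in expectation. They thus carry at most half of it for at least half of the vectors $p'$. Except with probability $\delta$, the set $Q_2$ contains such a $p'$. In that case $p'$ contributes at least $s$ to $\Phi(Q)$, and $p$ contributes at least $s/2$ on the other indices.

So $\Pr[\Phi(Q)<3s/2]\le2\delta$. Applying (5) with $\psi=\min(\cdot,3s/2)$ gives
$$\mathbb E\,(3s/2-\Phi(\beta))_+\le3s\delta .$$
By Markov's inequality, $\Pr[\Phi(\beta)<s]\le6\delta$. This contradicts (6). ∎

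### A.6 Proofs of Propositions 4 and 2 (lower bounds)

**Parameters.** Let $K$ be the largest power of two with $S_K\le S$. Then $\log K=\Theta(\log S)$, and $S^c\le K-1$ for small $c$. Put $n=\lfloor ch/\log S\rfloor\le K$. We may assume that $n\ge1$.

For $c\le2^{-11}$, we have $2L+2\le4n\ell\le h/512$. Hence $M\ge1$ and
$$\varepsilon\gamma T/M\le2\varepsilon\gamma(2L+2)\le\gamma/256\le\kappa/64. \tag{7}$$

**Monotone networks.** Let $G$ be $\varepsilon$-accurate, with depth less than $n$ and fewer than $2^{S^c}$ neurons. By Lemma 2 and (7), $G\circ\theta_B$ separates the full rectangle for large $B$. It is a monotone network in $x$, and each of its sums has at most $2^{K-1}+d\le2^K$ terms.

If a neuron separates a rectangle at stage $i\le n-2$, so does its weighted sum. By Lemma 4, one of its inputs separates a rectangle at stage $i+1$. Descending from the output, we reach an input coordinate by stage $n-1$. This contradicts (2) and proves Proposition 4. ∎

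**CRFs.** Let $G$ be an $\varepsilon$-accurate CRF layer of size $N$ and length $\Lambda$. If $\tau=0$, replace it by a small positive temperature and double $\varepsilon$.

The score of every path is at most $G$, which is bounded above on $\{\theta\le0\}$. Every path therefore has a nonnegative slope vector. Let $\phi_v$ be the coordinatewise minimum of the slopes of the paths from the start to $v$. Replace the slope $a$ of each edge $v\to v'$ by $a+\phi_v-\phi_{v'}\ge0$. Then add $\phi_{\rm end}\ge0$ on the edges entering the end node. Path scores are unchanged, and all edge slopes are now nonnegative.

Add a loop of weight zero at the end node. Let $Z_{vv'}$ be the sum of $\exp(\text{weight}/\tau)$ over the edges $v\to v'$. With $k=\lceil\log\Lambda\rceil$,
$$G=\tau\ln\big(Z^{2^k}\big)_{\rm start,\,end}.$$
Store the logarithms of the nonzero entries. Forming $Z$ takes one layer of $\exp$ neurons and one layer of $\ln$ neurons, and so does each squaring. We obtain a monotone network of depth $2k+2$ with $O(N^4)$ neurons. Proposition 4 gives the two alternatives after decreasing $c$. The last claim follows from $N\ge\Lambda$ and $h\le S^c$. ∎

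### A.7 Proof of Proposition 3 (upper bounds)

Unrolling the recursion gives
$$\operatorname{Vit}(\theta)=\max_P\ \mathbb E_P\Big[\sum_{t=1}^T\theta_{t,s_t,s_{t-1}}-\sum_{t=0}^T\Omega_\gamma\big(P(s_t=\cdot\mid s_{>t})\big)\Big], \tag{8}$$
where $P$ ranges over the laws of state sequences. A Markov law attains the maximum.

**Pinning states.** Let $\sigma$ list the states at the times $k,2k,\dots$ that are less than $T$. Let $\operatorname{Vit}^\sigma\le\operatorname{Vit}$ be the maximum in (8) over laws with $\sigma$ fixed.

Condition an optimal $P$ on $\sigma$, and average the objective over $\sigma$. The linear term is unchanged. Since $-\gamma H-\Omega_\gamma$ is convex, the $t$-th penalty grows by at most $\gamma I(s_t;\sigma\mid s_{>t})$, where $I$ denotes mutual information. By the chain rule, the total growth is at most $\gamma H(\sigma)\le\varepsilon\gamma T/2$.

So $\max_\sigma\operatorname{Vit}^\sigma$ is within $\varepsilon\gamma T/2$ of $\operatorname{Vit}$. It is a longest path through the pinned states, with $O(TS^2)$ links. Each link is a nest of smoothed maxima of depth at most $k+1$.

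**Unrolling a link.** Restrict every $q$ to multiples of $1/b$, with $b=\lceil2/\varepsilon\rceil$. We use Maurey's sampling argument. The empirical law $\hat q$ of $b$ samples from $q$ satisfies $\mathbb E\hat q=q$ and $\mathbb E\|\hat q\|_2^2\le\|q\|_2^2+1/b$. Each step therefore loses at most $\gamma/(2b)$, and the $T+1$ steps lose at most $\varepsilon\gamma T/2$.

The restricted maximum of $f_1,\dots,f_S$ is a longest path through the pairs (index, mass used). This graph has $O(Sb^2)$ edges, each of weight $q_jf_j-\frac\gamma2q_j^2$. Substituting rescaled hard layers for the $f_j$ multiplies the size by $O(Sb^2)$ per step. This proves the first claim.

**Rounding flows.** For Markov laws, (8) maximizes
$$\langle E,\theta\rangle-\frac\gamma2\sum_v\frac{\|E_v\|_2^2}{\|E_v\|_1}$$
over unit flows $E$. Here $v$ ranges over the smoothed nodes, $E_v$ lists the flows entering $v$, and $0/0=0$. The penalty is $\gamma$-Lipschitz in $\ell_1$ and involves at most $2TS^2$ edges.

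Let $b=\lceil2S^2/\varepsilon\rceil$. By flow integrality, $bE$ is a convex combination of integer flows of value $b$ that are within 1 of it on each edge. One of them has no smaller linear score. Restricting to multiples of $1/b$ thus loses at most $\varepsilon\gamma T$.

The restricted problem is a hard layer of length $T+2$. Its nodes are the occupancy vectors at each time, and its edges are the at most $(b+1)^{S^2}$ flow matrices per step. ∎

### A.8 Proof of Proposition 5 (convex circuits)

Keep the parameters of §A.6, take $B=\gamma S$, and regard every gate as a function of $x$. Let $D$ be the depth of the circuit.

**Queries.** A *query* asks whether $\langle a(p),b(\beta)\rangle<0$, for maps $a$ and $b$ into $\mathbb R^5$. Alon et al. (2005, Theorem 1.3) prove the following. Any two finite multisets in $\mathbb R^k$ have submultisets, each of relative size at least $2^{-k-1}$, between which the inner products are all negative or all nonnegative.

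We can therefore make the answer to a query constant while keeping $1/64$ of each side of a rectangle. After $\lfloor\frac16\log K\rfloor$ queries, Lemma 4 with $N=1$, $A_1=1$ and $B_1=0$ gives a rectangle at the next stage. By (2), no adaptive procedure with at most $(n-1)\lfloor\frac16\log K\rfloor$ queries can always find a coordinate $i$ with $x^p_i>y^\beta_i$.

It remains to find such a coordinate with $2D+\lceil\log d\rceil$ queries. Since $d\le S$ and $\log K=\Theta(\log S)$, the proposition then follows after decreasing $c$.

**A convexity test.** Write $x=x^p$ and $y=y^\beta$, and define
$$\nu(f)=\tfrac12f(y)+\frac1{2d}\sum_i(y_i-x_i)f(-de_i)+\frac12\Big(1-\frac{\sum_i(y_i-x_i)}d\Big)f(0)-f(x/2).$$
This functional vanishes on affine functions. The coefficient of $f(0)$ is nonnegative, and the absolute values of all coefficients sum to at most $3$. Moreover, $\nu(f)$ is a function of $p$ plus a function of $\beta$, so its sign is one query.

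Lemma 2 gives $\nu(F)\le-\kappa/8+3\kappa/64=-5\kappa/64$. By (7), the output $G$ satisfies $\nu(G)\le M(-5\kappa/64+3\kappa/64)<0$. The leaves have $\nu=0$. With at most $2D$ queries, we thus descend to a gate $f=\varphi(f_1,f_2)$ such that
$$\nu(f)<0,\qquad\nu(f_1)\ge0,\qquad\nu(f_2)\ge0 .$$

**Locating the coordinate.** Take a supporting plane of $\varphi$ at $(f_1(x/2),f_2(x/2))$. It gives numbers $\lambda_0\in\mathbb R$ and $\lambda_1,\lambda_2\ge0$, depending only on the gate and on $p$, such that
$$g=f-\lambda_0-\lambda_1f_1-\lambda_2f_2$$
is nonnegative and vanishes at $x/2$. Since $\nu(g)<0$, we obtain
$$\sum_i(y_i-x_i)\,g(-de_i)<0 .$$

Any partial sum of this expression is the inner product of the two vectors
$$\Big(1,\,-\lambda_0,\,-\lambda_1,\,-\lambda_2,\,-\sum_i x_i\,g(-de_i)\Big),$$
$$\Big(\sum_i y_if(-de_i),\ \sum_i y_i,\ \sum_i y_if_1(-de_i),\ \sum_i y_if_2(-de_i),\ 1\Big),$$
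with all sums over the same index set. The first depends on $p$ and the second on $\beta$, so the sign of a partial sum is one query.

Binary search now finds a negative term with $\lceil\log d\rceil$ queries. As $g\ge0$, that term has $x_i>y_i$. ∎
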